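\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Statistical Validity for Selecting the Best Optimized System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the multi-stage \textbf{Pruning-Optimization} procedure of Wang, Kim and Zhou, which chooses among finitely many systems while tuning a continuous decision variable for each. Their main theorem asserts that the chosen system is $\epsilon$-optimal with probability at least $1-\alpha$. We give a short, self-contained proof. In place of a feasibility-check theorem covering all pairs of systems, it uses a single one-sided inequality for each competitor of the best system. The statement needs one correction, because the original argument tacitly assumes that the lower-level optimizer also minimizes the upper-level objective. Under that assumption we prove the theorem with the original constants. Without it, we show that the theorem is false as printed, and that it holds in full generality once the optimization tolerance is halved.
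\end{abstract}

\section{INTRODUCTION}

Consider a finite set $\calK=\{1,\ldots,K\}$ of stochastic systems, each of which is tuned under one criterion and then judged under another. Finding the best one is the bi-level problem
\begin{align}
\min_{k\in\calK}\quad & h(k,x_k^*)=\E_\zeta[H(k,x_k^*,\zeta)], \label{eq:upper}\\
\text{s.t.}\quad & x_k^*=\arg\min_{x\in\calX_k} f(k,x),\qquad f(k,x)=\E_\xi[F(k,x,\xi)]. \label{eq:lower}
\end{align}
Wang, Kim and Zhou \cite{WKZ} solve it by alternating an \textbf{Optimization} step for \eqref{eq:lower} with a sequential \textbf{Pruning} step for \eqref{eq:upper}. Their main result \cite[Theorem 4]{WKZ} is a finite-sample guarantee with \textbf{fixed confidence} and \textbf{fixed tolerance}.

The proof in \cite{WKZ}, the only one we know, imports two results. One is a concentration bound for stochastic accelerated gradient descent (SAGD) \cite[Proposition 4.6]{Lan}. The other is the validity of a feasibility check with multiple constraints and thresholds \cite[Theorem 2]{ZAKP}. The latter certifies two decisions for every pair of systems, and a case analysis turns those decisions into a statement about the output. We invoke neither result, nor any lemma of \cite{WKZ}. Our contributions are the following.
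\begin{enumerate}
\item We reduce the analysis of \textbf{Pruning} to one inequality, \eqref{eq:key} below. Eliminating the best system and retaining a bad one are errors in the same direction: in both, the best system looks too poor against a competitor. It is therefore enough that one random walk per competitor stays below one straight line. Pairs that do not contain the best system need no analysis.
\item We derive the required SAGD bound directly, by adding four elementary inequalities and applying Markov's inequality twice.
\item We correct the statement. The original proof uses $h(k,x)\ge h(k,x_k^*)$, which can fail when $h\ne f$. We give a counterexample to the printed theorem in that case, and repair the theorem by changing one constant.
\end{enumerate}

\subsection*{Literature Review}
\subsubsection*{Ranking and selection (R\&S)}
Triangular continuation regions such as the one in \cite{WKZ,ZAKP} are often analyzed through exit probabilities of Brownian motion, as in \cite{KN}. We use the older method of Paulson \cite{Paulson}, who averages an exponential line-crossing bound over a first-stage variance estimate. Lemma \ref{lem:prune} is his argument in the present notation. Deducing a good selection from comparisons with the best system alone is also a known principle; see \cite{KaoLai,EH}. Zhong and Hong \cite{ZH} modify Paulson's procedure to obtain such a guarantee when there are no decision variables. What we add is the observation that the two-threshold rule of \cite{WKZ} yields to this one-sided treatment without any modification. A fixed-budget version of the problem with $h=f$ is studied in \cite{STZ}.

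\subsubsection*{Stochastic optimization}
SAGD and its concentration bound are due to Ghadimi and Lan \cite{GL,Lan}. Our proof of Lemma \ref{lem:opt} condenses their argument for the Euclidean case and keeps their auxiliary point. It is written with a potential function, in the style of \cite{BG}. The moment estimate \eqref{eq:mgf}, which we reprove, appears in \cite{LNS}. We claim no novelty for these bounds.

\section{Problem Statement}

Fix a minimizer $k^*$ of \eqref{eq:upper} and define the gaps
\[
\Delta_k=h(k,x_k^*)-h(k^*,x_{k^*}^*)\ge0 .
\]
System $k$ is \emph{$\epsilon$-optimal} if $\Delta_k\le\epsilon$. At any $x\in\calX_k$, a procedure may draw a fresh output $H(k,x,\zeta)$ or a fresh stochastic gradient $G(k,x,\xi)$ of $f(k,\cdot)$. Given $\epsilon>0$ and $\alpha\in(0,1)$, it must return an $\epsilon$-optimal system with probability at least $1-\alpha$. All norms are Euclidean.

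\section{Multi-stage Framework}\label{sec:framework}

The procedure of \cite{WKZ} takes two decreasing sequences of positive tolerances, $(\epsilon_t)_{t=1}^T$ and $(\epsilon'_t)_{t=1}^T$, with $\epsilon_T+\epsilon'_T=\epsilon$. It starts from the remaining set $\calR_1=\calK$. For $t=1,\ldots,T$, as long as $n_t:=|\calR_t|\ge2$, it executes two steps:
\begin{enumerate}
\item \textbf{Optimization} computes a solution $x_k^t$ for each $k\in\calR_t$.
\item \textbf{Pruning} compares the values $h_k^t:=h(k,x_k^t)$ by simulation and returns $\calR_{t+1}\subseteq\calR_t$.
\end{enumerate}
The output is an arbitrary member of the last remaining set. For the analysis, every sequence of iterates or samples is continued indefinitely, whether or not the procedure uses it.

\textbf{Remark:} We correct evident misprints in the pseudocode of \cite{WKZ}. The loop includes stage $T$, the symbols $N$ and $n_0$ in its Algorithms 1 and 2 stand for $T$ and $r_0$, and $S_{ik}^2$ is the usual sample variance.

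\section{Fully Sequential Pruning Step}\label{sec:prune}

Fix a stage $t$, and let $H_{k,1},H_{k,2},\ldots$ be the outputs of system $k$ at $x_k^t$. We need the following part of \cite[Assumption 1]{WKZ}.

\begin{assumption}\label{as:prune}
At every stage $t$:
\begin{enumerate}
\item Given $\calR_t$ and the current solutions, for distinct $i,k\in\calR_t$ the differences $H_{i,\ell}-H_{k,\ell}$, $\ell\ge1$, are i.i.d.\ normal with mean $h_i^t-h_k^t$.
\item $\epsilon'_t>\epsilon_t$.
\end{enumerate}
\end{assumption}

The variances are unknown, and different systems may be dependent. For an initial sample size $r_0\ge2$, put
\[
q_t=\frac{\epsilon'_t+\epsilon_t}{2},\qquad
\tau_t=\frac{\epsilon'_t-\epsilon_t}{2},\qquad
\beta_t=\frac{\alpha}{Tn_t(n_t-1)},\qquad
\eta_t=\frac{\beta_t^{-2/(r_0-1)}-1}{2}.
\]
Let $\bar H_k(r)$ be the average of the first $r$ outputs of system $k$, and let $S_{ik}^2$ be the sample variance of the first $r_0$ differences $H_{i,\ell}-H_{k,\ell}$. The lower confidence limit that \cite{WKZ} uses for $h_i^t-h_k^t$ is
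\[
\Lambda_{ik}(r)=\bar H_i(r)-\bar H_k(r)-\max\Big\{0,\frac{a_{ik}}{r}-\frac{\tau_t}{2}\Big\},
\qquad a_{ik}=\frac{(r_0-1)\eta_tS_{ik}^2}{\tau_t}.
\]
The upper limit is $-\Lambda_{ki}(r)$. Thus \cite[Algorithm 2]{WKZ} can be written with lower limits only, as in Algorithm \ref{alg:prune}. For $i<k$, its flags $\mathrm{STOP}_{ik,1}$ and $\mathrm{STOP}_{ik,2}$ record whether our tests $(i,k)$ and $(k,i)$ are closed.

\begin{algorithm}[ht]
\caption{Pruning at stage $t$}\label{alg:prune}
\begin{algorithmic}[1]
\STATE Make all systems in $\calR_t$ active, open a test for each ordered pair of them, and set $r\leftarrow r_0$.
\WHILE{at least two systems are active}
\FOR{each pair of active systems, and each of its two tests $(i,k)$ that is open}
\IF{$\Lambda_{ik}(r)\ge q_t$}
\STATE Close the test, \emph{eliminate} $i$, and deactivate $i$.
\ELSIF{$\Lambda_{ki}(r)\ge -q_t$}
\STATE Close the test as \emph{passed}.
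\ENDIF
\ENDFOR
\STATE One at a time, deactivate each system that shares no open test with an active system.
\STATE Sample each active system once more and set $r\leftarrow r+1$.
\ENDWHILE
\STATE \textbf{Output:} the set $\calR_{t+1}$ of systems that were not eliminated.
\end{algorithmic}
\end{algorithm}

The step terminates: once $r\ge2\max_{i,k}a_{ik}/\tau_t$, we have $\Lambda_{ki}(r)=-\Lambda_{ik}(r)$, so every test between active systems closes. Of any two survivors, at least one is deactivated, and the first to be deactivated has both tests with the other closed. Neither test caused an elimination, so
\begin{equation}\label{eq:passed}
\text{if $i\ne k$ both belong to $\calR_{t+1}$, then test $(i,k)$ was passed.}
\end{equation}

\section{Optimization Step}\label{sec:opt}

The next conditions come from \cite[Assumptions 2 and 5]{WKZ}. Their constants are inputs to the procedure.

\begin{assumption}\label{as:opt}
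For each system, with the index $k$ suppressed:
\begin{enumerate}
\item $\calX$ is closed and convex, with diameter $D\in(0,\infty)$.
\item There are $\mu>0$ and $\nu,M\ge0$ such that, for all $x,y\in\calX$,
\[
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac\nu2\|x-y\|^2+M\|x-y\|.
\]
\item There is $\sigma>0$ such that, at every $x\in\calX$, the error $\delta=G(x,\xi)-\nabla f(x)$ satisfies $\E\delta=0$ and $\E e^{\|\delta\|^2/\sigma^2}\le e$.
\item $h$ is $L$-Lipschitz on $\calX$.
\end{enumerate}
\end{assumption}

The sub-Gaussian condition in \cite{WKZ} is worded in terms of $G$. We take its parameter to be that of the gradient error, as in \cite{Lan}, from which the condition is adopted.

Let $\lambda>0$ solve $e^{-\lambda}+e^{-\lambda^2/3}=\alpha/(2TK)$, and set
\[
B(N)=\frac{2\lambda\sigma D}{\sqrt{3N}}+\frac{4M^2+4(1+\lambda)\sigma^2}{\mu(N+1)}+\frac{4\nu D^2}{N(N+1)}.
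\]
Each system follows one SAGD trajectory (Appendix \ref{app:sagd}) across all stages. Its stage-$t$ solution is the $N$th iterate, where $N$ is the least positive integer with
\begin{equation}\label{eq:budget}
B(N)\le
\begin{cases}
\kappa\epsilon_t & \text{if } h(k,\cdot)=f(k,\cdot),\\
\mu(\kappa\epsilon_t)^2/(2L^2) & \text{otherwise.}
\end{cases}
\end{equation}
The choice $\kappa=1$ is \cite[Algorithm 3]{WKZ}, and $\kappa=1/2$ runs that algorithm at half the tolerance. The asymptotic variant in \cite{WKZ} lies outside their validity theorem and is not considered here.

\section{Statistical Validity}\label{sec:validity}

We need one estimate for each step. The first concerns a single ordered pair and makes no reference to thresholds, decisions or stopping times.

\begin{lemma}\label{lem:prune}
Suppose Assumption \ref{as:prune} holds. Condition on $\calR_t$ and the current solutions, and fix distinct $i,k\in\calR_t$. With probability at least $1-\beta_t$,
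\[
\Lambda_{ik}(r)<h_i^t-h_k^t+\tau_t\qquad\text{for all } r\ge r_0 .
\]
\end{lemma}

The second bounds the error left by the lower-level solver.

\begin{lemma}\label{lem:opt}
Suppose Assumption \ref{as:opt} holds, and fix $k$ and $t$. With probability at least $1-\alpha/(2TK)$, we have $|h_k^t-h(k,x_k^*)|\le\kappa\epsilon_t$.
\end{lemma}

Together they give the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:prune} and \ref{as:opt} hold, and that either
\begin{enumerate}
\item[(a)] $\kappa=1$, and $x_k^*$ minimizes $h(k,\cdot)$ for every $k$ (for example, $h=f$); or
\item[(b)] $\kappa=1/2$, with no relation required between $h$ and $f$.
\end{enumerate}
Then the procedure returns an $\epsilon$-optimal system with probability at least $1-\alpha$.
\end{theorem}

The proof shows that, with probability at least $1-\alpha$, at every stage
\begin{equation}\label{eq:key}
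\Lambda_{k^*k}(r)<q_t-\Delta_k\qquad\text{for all } k\in\calR_t\setminus\{k^*\}\text{ and } r\ge r_0 .
\end{equation}
For $k$ to eliminate $k^*$, the left side must reach $q_t$, which is impossible. For $k$ to survive beside $k^*$, it must reach $-q_t$, which forces $\Delta_k<2q_t$. Appendices \ref{app:prune}--\ref{app:main} contain the complete proofs.

\textbf{Remark 1:} The condition in (a) is not listed in \cite[Theorem 4]{WKZ}, but it is used in display (10) of that paper and in the proof of the theorem. Case (b) covers every problem instance. It multiplies each iteration count in \eqref{eq:budget} by at most $16$, because $B(16N)\le B(N)/4$.

\textbf{Remark 2:} The proof needs only $(n_t-1)\beta_t\le\alpha/(2T)$. The theorem therefore remains true with $\beta_t$ enlarged by the factor $n_t/2$, which narrows the confidence intervals. For $n_t=20$, $T=3$, $\alpha=0.1$ and $r_0=10$, this lowers $\eta_t$ from about $3.5$ to about $1.9$.

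\section{Counterexample: Different objectives with the original tolerance}\label{sec:example}

When $h\ne f$, the optimization errors of two systems can have opposite signs, and their difference can exceed $\epsilon_t$. The following instance shows that SAGD actually produces such errors. Take $K=T=2$ and $\calX_1=\calX_2=[0,1]$, start both systems at $x=1$, and let
\[
F(k,x,\xi)=f(k,x)=\frac{x^2}{2},\qquad G(k,x,\xi)=x,\qquad h(1,x)=x,\qquad h(2,x)=0.05-x .
\]
The outputs are $h$ plus independent standard normal noise. Choose
\[
(\epsilon_1,\epsilon'_1)=(1,\,1.02),\qquad(\epsilon_2,\epsilon'_2)=(0.01,\,0.02).
\]
Assumptions 1, 2 and 5 of \cite{WKZ} hold with $\mu=L=D=\sigma=1$, $M=0$ and any $\nu\ge1$. This is so whether the sub-Gaussian condition is placed on $G$ or on its error. Since $\Delta_2=0.05>0.03=\epsilon$, only system 1 is $\epsilon$-optimal.

\begin{proposition}\label{prop:example}
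In this instance, with $\kappa=1$ and all sufficiently large $\nu$, the procedure returns system 2 with probability at least $1-\alpha/4$.
\end{proposition}

For $\alpha=0.1$, the probability of success is thus at most $0.025$, against a nominal $0.9$. Hence the condition in Theorem \ref{thm:main}(a) cannot simply be dropped.

\section{Conclusion}

The validity of the Pruning-Optimization procedure rests on two facts. The optimization errors of a stage lie in a common interval of length $\epsilon_t$, and one Gaussian random walk per competitor stays below a line. Both have short direct proofs. The first fact shows why different objectives call for a smaller optimization tolerance, and the second shows that \textbf{Pruning} can use narrower intervals than originally proposed.

\appendix

\section{Stochastic Accelerated Gradient Descent (SAGD)}\label{app:sagd}

Fix a system. Put $A_\ell=\ell(\ell+1)/2$ and $c_\ell=\mu A_\ell+2\nu$, so that $A_\ell=A_{\ell-1}+\ell$ and $c_\ell=c_{\ell-1}+\mu\ell$. Starting from $y_1=z_0=x_0\in\calX$, and writing $G_\ell=G(y_\ell,\xi_\ell)$, SAGD computes
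\begin{equation}\label{eq:sagd}
\begin{aligned}
(A_{\ell-1}c_\ell+\ell c_{\ell-1})\,y_\ell&=A_{\ell-1}c_\ell\,x_{\ell-1}+\ell c_{\ell-1}\,z_{\ell-1},\\
z_\ell&=\arg\min_{x\in\calX}\Big\{\ell\langle G_\ell,x\rangle+\frac{\mu\ell}{2}\|x-y_\ell\|^2+\frac{c_{\ell-1}}{2}\|x-z_{\ell-1}\|^2\Big\},\\
A_\ell\,x_\ell&=A_{\ell-1}x_{\ell-1}+\ell z_\ell .
\end{aligned}
\end{equation}
This is the recursion of \cite[Appendix A]{WKZ} with denominators cleared. In the notation used there, $\underline{x}_\ell=y_\ell$, $\bar x_\ell=z_\ell$, $q_\ell=\ell/A_\ell$ and $1/\gamma_\ell=c_{\ell-1}/\ell$.

\section{Proof of Lemma \ref{lem:prune}}\label{app:prune}

We use Ville's inequality \cite{Ville}: a nonnegative martingale with mean one ever reaches a level $b>0$ with probability at most $1/b$.

\medskip\noindent\textit{Proof.}
The process $W_r=r\big(\bar H_i(r)-\bar H_k(r)-h_i^t+h_k^t\big)$ is a random walk with $\mathcal N(0,s^2)$ steps, for some $s\ge0$. By the definition of $\Lambda_{ik}$, the claim can fail only if
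\[
W_r-\tau_tr/2\ge a_{ik}\qquad\text{for some } r\ge r_0 .
\]
This is impossible if $s=0$. If $s>0$, then $\exp\{\tau_t(W_r-\tau_tr/2)/s^2\}$ is a martingale with mean one. So $W_r-\tau_tr/2$ ever reaches a fixed level $a$ with probability at most $e^{-\tau_ta/s^2}$.

The variance of a normal sample is independent of its mean and of later observations. Hence $a_{ik}$ is independent of $(W_r)_{r\ge r_0}$. Since $(r_0-1)S_{ik}^2/s^2\sim\chi^2_{r_0-1}$, the probability of failure is at most
\[
\E e^{-\tau_ta_{ik}/s^2}=\E e^{-\eta_t\chi^2_{r_0-1}}=(1+2\eta_t)^{-(r_0-1)/2}=\beta_t. \tag*{$\blacksquare$}
\]

\section{Proof of Lemma \ref{lem:opt}}\label{app:opt}

We first record a scalar fact: if $\E X=0$ and $\E e^{X^2}\le e$, then
\begin{equation}\label{eq:mgf}
\E e^{sX}\le e^{3s^2/4}\qquad\text{for all real } s .
\end{equation}
For $s^2\ge2$, this follows from $sX\le X^2+s^2/4$. For $s^2\le2$, use $e^u\le1+u+\frac32(e^{u^2/2}-1)$. That inequality holds because its two sides agree to first order at $0$ and their second derivatives satisfy $e^u\le\frac32(1+u^2)e^{u^2/2}$. (Indeed, $e^u<\frac32$ for $u\le0.4$, and $e^{u-u^2/2}\le\sqrt e<\frac32(1+u^2)$ for $u\ge0.4$.) Jensen's and Bernoulli's inequalities then give $\E e^{sX}\le1+\frac32(e^{s^2/2}-1)\le e^{3s^2/4}$.

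\medskip\noindent\textit{Proof.}
Suppress $k$, and translate so that $x^*=0$ and $f(x^*)=0$. At iteration $\ell$, put
\[
w_\ell=\frac{c_{\ell-1}z_{\ell-1}+\mu\ell y_\ell}{c_\ell}\in\calX,\qquad d=z_\ell-w_\ell,\qquad g=\nabla f(y_\ell),\qquad\delta_\ell=G_\ell-g .
\]
Add $\mu\ell^2y_\ell$ to both sides of the first line of \eqref{eq:sagd} and divide by $c_\ell$. This gives $A_\ell y_\ell=A_{\ell-1}x_{\ell-1}+\ell w_\ell$, and hence $x_\ell-y_\ell=\ell d/A_\ell$. We now have four inequalities:
\begin{align*}
A_\ell f(x_\ell)&\le A_\ell f(y_\ell)+\ell\langle g,d\rangle+\nu\|d\|^2+\ell M\|d\|,\\
A_\ell f(y_\ell)&\le A_{\ell-1}f(x_{\ell-1})+\ell\langle g,w_\ell\rangle-\tfrac{\mu\ell}{2}\|y_\ell\|^2,\\
\tfrac{c_\ell}{2}\|z_\ell\|^2&\le\tfrac{c_\ell}{2}\|w_\ell\|^2-\tfrac{c_\ell}{2}\|d\|^2-\ell\langle G_\ell,z_\ell\rangle,\\
\tfrac{c_\ell}{2}\|w_\ell\|^2&\le\tfrac{c_{\ell-1}}{2}\|z_{\ell-1}\|^2+\tfrac{\mu\ell}{2}\|y_\ell\|^2 .
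\end{align*}
The first is the upper bound in Assumption \ref{as:opt}.2, together with $\ell^2\le2A_\ell$. The second is the lower bound with $y=y_\ell$, taken at $x=x_{\ell-1}$ and $x=0$ with weights $A_{\ell-1}$ and $\ell$. The third is the optimality condition $\langle\ell G_\ell+c_\ell d,\,z_\ell\rangle\le0$ for $z_\ell$. The fourth is convexity of $\|\cdot\|^2$.

Add them, and write $\Phi_\ell=A_\ell f(x_\ell)+\frac{c_\ell}{2}\|z_\ell\|^2$. Since $c_\ell/2-\nu\ge\mu\ell^2/4$,
\begin{align*}
\Phi_\ell-\Phi_{\ell-1}
&\le-\ell\langle\delta_\ell,w_\ell\rangle+(M+\|\delta_\ell\|)\,\ell\|d\|-\tfrac{\mu}{4}(\ell\|d\|)^2\\
&\le-\ell\langle\delta_\ell,w_\ell\rangle+(M+\|\delta_\ell\|)^2/\mu .
\end{align*}
Sum up to the deterministic index $N$ of \eqref{eq:budget}, and use $\Phi_0\le\nu D^2$:
\begin{equation}\label{eq:path}
A_Nf(x_N)\le\nu D^2+\frac2\mu\sum_{\ell=1}^N\big(M^2+\|\delta_\ell\|^2\big)+\sigma D\sum_{\ell=1}^N\ell X_\ell,
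\qquad X_\ell=-\frac{\langle\delta_\ell,w_\ell\rangle}{\sigma D}.
\end{equation}
The points $y_\ell$ and $w_\ell$ are determined before $\xi_\ell$ is drawn, and $\|w_\ell\|\le D$. So \eqref{eq:mgf} applies to $X_\ell$ conditionally on the past. With $V=\sum_{\ell\le N}\ell^2$, successive conditioning gives
\[
\E e^{\sum_\ell\|\delta_\ell\|^2/\sigma^2}\le e^N,\qquad\E e^{\theta\sum_\ell\ell X_\ell}\le e^{3\theta^2V/4}.
\]
By Markov's inequality, with $\theta=2\lambda/(3\sqrt V)$,
\[
\PP\Big(\sum_\ell\|\delta_\ell\|^2>(1+\lambda)N\sigma^2\Big)\le e^{-\lambda},\qquad
\PP\Big(\sum_\ell\ell X_\ell>\lambda\sqrt V\Big)\le e^{-\lambda^2/3}.
\]
These two bounds sum to $\alpha/(2TK)$. Outside the two events, \eqref{eq:path} and $V\le4A_N^2/(3N)$ yield $f(x_N)\le B(N)$. If $h=f$, the claim now follows from \eqref{eq:budget}. Otherwise, strong convexity and \eqref{eq:budget} give
\[
|h(x_N)-h(x^*)|\le L\|x_N\|\le L\sqrt{2f(x_N)/\mu}\le\kappa\epsilon_t. \tag*{$\blacksquare$}
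\]

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\textit{Proof.}
With probability at least $1-\alpha/2$, the conclusion of Lemma \ref{lem:opt} holds for all $k$ and $t$. The stage-$t$ errors $h_k^t-h(k,x_k^*)$ then all lie in $[0,\epsilon_t]$ in case (a), and in $[-\epsilon_t/2,\epsilon_t/2]$ in case (b). In both cases,
\[
h_{k^*}^t-h_k^t\le\epsilon_t-\Delta_k .
\]
At each executed stage with $k^*\in\calR_t$, apply Lemma \ref{lem:prune} to the $n_t-1$ pairs $(k^*,k)$. The conditional probability that any of them fails is at most $(n_t-1)\beta_t\le\alpha/(2T)$. Take expectations, sum over $t$, and recall that $\epsilon_t+\tau_t=q_t$. It follows that, with probability at least $1-\alpha$, inequality \eqref{eq:key} holds at every executed stage with $k^*\in\calR_t$.

On this event $\Lambda_{k^*k}(r)$ never reaches $q_t$, so $k^*$ is never eliminated. If the output is some $k\ne k^*$, then $k$ and $k^*$ both survived stage $T$. By \eqref{eq:passed}, test $(k,k^*)$ was passed at some $r$ in that stage, and so
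\[
-q_T\le\Lambda_{k^*k}(r)<q_T-\Delta_k .
\]
Therefore $\Delta_k<2q_T=\epsilon$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:example}}

\textit{Proof.}
Both systems follow the same deterministic trajectory. Put $u_\ell=A_\ell/(2\nu)$. Since $G_\ell=y_\ell$ and $\mu=1$, recursion \eqref{eq:sagd} gives $c_\ell z_\ell=c_{\ell-1}z_{\ell-1}$. Hence $z_\ell=1/(1+u_\ell)$, and
\[
x_N=\frac1{A_N}\sum_{\ell=1}^N\ell z_\ell=\frac1{u_N}\sum_{\ell=1}^N\frac{u_\ell-u_{\ell-1}}{1+u_\ell}.
\]
At stage 1, $N$ is the least integer with $B(N)\le1/2$. Here $B(N)=1/u_N+O(N^{-1/2})$, and the remainder is positive and does not depend on $\nu$. As $\nu\to\infty$, it follows that $u_N\to2$ and that the mesh $N/(2\nu)$ of the Riemann sum tends to $0$. Thus
\[
x_N\to\frac12\int_0^2\frac{du}{1+u}=\frac{\ln3}{2},\qquad
h_2^1-h_1^1=0.05-2x_N\to0.05-\ln3<-1.04 .
\]
For large $\nu$ we therefore have $h_2^1-h_1^1<-\epsilon'_1$. By Lemma \ref{lem:prune}, with probability at least $1-\beta_1=1-\alpha/4$,
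\[
\Lambda_{21}(r)<-\epsilon'_1+\tau_1=-q_1\qquad\text{for all } r\ge r_0 .
\]
On this event system 2 is not eliminated, and test $(1,2)$ is never passed. By \eqref{eq:passed}, $\calR_2=\{2\}$, so the procedure returns system 2. \hfill$\blacksquare$

\end{document}
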